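\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\title{Missing faces of random cones:\\ a sharp distribution-free bound near the Wendel threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{{\mathbb R}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\bE}{{\mathbb E}\,}
\newcommand{\D}{{\rm d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\KL}{{\sf D}}
\newcommand{\Hb}{{\sf H}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}
\maketitle

\begin{abstract}
Consider the positive hull of $N$ independent random vectors in $\R^d$ with a common even distribution that vanishes on linear hyperplanes. Hug and Schneider found the threshold at which the expected number of missing $k$-faces diverges. We study this number itself, uniformly over all such distributions. For $d<N\le 2d$, the largest possible mean size of a smallest missing face is $(2d-N)/4+O(\sqrt N+(2d-N)^2/N)$. Hence, if $d/N\to\delta\in(1/2,1)$, the critical value of $k/d$ beyond which faces are missing with high probability for every distribution is $\frac14\rho_W+O(\rho_W^2)$, where $\rho_W=2-1/\delta$. This determines it to first order as $\delta\downarrow1/2$. For $k=o(N^{3/4})$ we also find the largest possible probability of $k$-neighborliness, up to an additive error tending to zero.
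\end{abstract}

\section{Introduction}\label{sec1}

The expected face numbers of the usual random polyhedral cones do not depend on the underlying distribution, and their thresholds in high dimensions are known. The face numbers themselves do depend on the distribution. We ask at which point faces begin to be missing with high probability, whatever the distribution is.

Call a probability measure $\phi$ on $\R^d$ \emph{admissible} if it is even and vanishes on all linear hyperplanes. Let $N>d$, and let $X_1,\dots,X_N$ be independent with law $\phi$. Their positive hull $D_N$ is the Donoho--Tanner cone. Conditioning on $D_N\ne\R^d$ gives the Cover--Efron cone $C_N$ of \cite{CE67}. We write $Z_N$ for either cone. For $1\le k<d$, let $f_k$ count the $k$-dimensional faces. Then $\binom Nk-f_k(Z_N)$ is the number of $k$-sets of generators that do not span a face. We call these sets \emph{missing $k$-faces}, whether they are minimal or not. If there are none, the cone is $k$-neighborly.

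Suppose that $N$, $k$ and $\phi$ depend on $d$, and that
\begin{equation}\label{1.1}
\frac dN\to\delta\in(1/2,1),\qquad \frac kd\to\rho\in(0,1)\qquad\mbox{as }d\to\infty.
\end{equation}
By \cite{DT10} and \cite{HS20}, the quotient $\bE f_k(Z_N)/\binom Nk$ tends to $1$ if $\rho$ is below $\rho_W(\delta):=2-1/\delta$, and to $0$ if $\rho$ is above it. Its behavior at the threshold was described in \cite{GKT20} and \cite{HS21}. For the difference, Hug and Schneider \cite[Theorems 3 and 4]{HS21} proved that, when $\rho<\rho_W(\delta)$,
\begin{equation}\label{1.2}
\lim_{d\to\infty}\left[\binom Nk-\bE f_k(Z_N)\right]=\begin{cases}0&\mbox{if }\rho<\rho_S(\delta),\\ \infty&\mbox{if }\rho>\rho_S(\delta).\end{cases}
\end{equation}
Here $\rho_S(\delta)$ is the unique zero in $[0,1]$ of
$$G(\delta,\rho):=\Hb(\delta)+\delta\Hb(\rho)-(1-\rho\delta)\log2,$$
and $\Hb(x)=-x\log x-(1-x)\log(1-x)$.

Just above $\rho_S(\delta)$, the divergence in (\ref{1.2}) is caused by rare events: a counting argument shows that $Z_N$ is still $k$-neighborly with probability tending to one (Proposition \ref{P4}). Divergence in probability therefore has a different critical value. The result for the quotient shows that $\rho>\rho_W(\delta)$ suffices, and an elementary deletion argument, recalled in Section \ref{sec6}, lowers this to $\frac12\rho_W(\delta)$. We prove that the correct factor, as $\delta\downarrow1/2$, is $\frac14$.

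Let $\nu$ be the least number of generators of $D_N$ that do not span a proper face, with $\nu=0$ if $D_N=\R^d$. Theorem \ref{T1} says that, for $d<N\le2d$,
\begin{equation}\label{1.3}
\frac{2d-N}4\ \le\ \sup_\phi\bE\nu\ \le\ \frac{2d-N}4+c_1\left(\sqrt N+\frac{(2d-N)^2}N\right).
\end{equation}
The supremum runs over all admissible $\phi$, and $c_1$ is an absolute constant. In Theorem \ref{T2} we deduce that, under (\ref{1.1}) and for every choice of $\phi$, exponentially many $k$-faces of $Z_N$ are missing with probability tending to one as soon as
\begin{equation}\label{1.4}
\rho>\tfrac14\rho_W(\delta)+c_1\rho_W(\delta)^2.
\end{equation}
On the other hand, for one particular $\phi$ none are missing, with probability tending to one, whenever $\rho<\frac14\rho_W(\delta)$. For every $\delta\in(1/2,1)$ we also obtain a bound strictly below $\frac12\rho_W(\delta)$. We do not determine the exact critical value for a fixed $\delta$.

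For $k=o(N^{3/4})$ we can describe the critical case as well. By Theorem \ref{T3}, if $N-2d+4k=c\sqrt d+o(\sqrt d)$, then
\begin{equation}\label{1.5}
\lim_{d\to\infty}\ \sup_\phi\ \bP(D_N\mbox{ is $k$-neighborly})=\Phi(-c/\sqrt2),
\end{equation}
where $\Phi$ is the standard normal distribution function. Thus $N-2d+4k$ takes the role that $N-2d+k$ has for the quotient in \cite[Theorem 2]{HS21}.

Distribution-free \emph{lower} bounds for neighborliness appear in \cite{DT10} and, for polytopes, in \cite{Ler23}. Distributional results for rotation invariant cones are given in \cite{Kab26}. The work closest to our upper bounds is combinatorial. Roudneff \cite{Rou91}, for $k=1$, and Hern\'andez-Ortiz, Knauer and Montejano \cite{HKM23}, for general $k$, proposed that points on the moment curve have the largest number of $k$-neighborly reorientations. The results in \cite{Rou91,HKM23,HM25} concern fixed rank or special classes of oriented matroids. Our extremal example is also the moment curve. Our bounds are approximate, but they hold for all configurations in general position, and in (\ref{1.4}) both $d$ and $k$ are proportional to $N$.

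By Gale duality, (\ref{1.3}) is a statement about the Hamming distance from a random orthant to the orthants met by a generic subspace. Isoperimetry on the cube yields only the factor $\frac12$. To gain the further factor, we construct in Section \ref{sec3} a measure on these orthants that is sub-Gaussian with nearly the best constant. In Section \ref{sec4} we show that the entropy of such a measure decays under noise about twice as fast as it does in general, and we convert this into a bound for distances.

\section{Preliminaries}\label{sec2}

Let $\xi_n$ be binomial with parameters $n$ and $1/2$, and put $P_{j,n}:=\bP(\xi_{n-1}\le j-1)$ for all integers $j$. Wendel \cite{Wen62} showed that $\bP(D_N\ne\R^d)=P_{d,N}$.

Write $[n]=\{1,\dots,n\}$. The cube $Q_n=\{-1,1\}^n$ carries the Hamming distance $\dist$ and the uniform measure $\gamma$. The point $\sigma^i$ arises from $\sigma$ by reversing coordinate $i$, and $\sigma_A$ is the restriction of $\sigma$ to $A\subset[n]$. For a $1$-Lipschitz function $g$, the bounded differences inequality \cite{McD89} gives
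\begin{equation}\label{2.1}
\gamma\Big(g\ge\int g\,\D\gamma+x\Big)\le e^{-2x^2/n}\qquad(x\ge0).
\end{equation}
Relative entropy is denoted by $\KL(\cdot\|\cdot)$. We shall use the Gibbs inequality
\begin{equation}\label{2.2}
\int\psi\,\D\mu\le\KL(\mu\|\mu')+\log\int e^\psi\,\D\mu'.
\end{equation}

A subspace $L\subset\R^n$ of dimension $m\ge1$ is \emph{generic} if each of its nonzero vectors has at most $m-1$ zero coordinates. Equivalently, any $m$ coordinates are linearly independent on $L$. Let $T(L)\subset Q_n$ be the set of sign vectors of the open orthants met by $L$. By Schl\"afli's formula, $\gamma(T(L))=P_{m,n}$. Since the zero coordinates of a nonzero vector can be perturbed independently within $L$,
\begin{equation}\label{2.3}
0\ne x\in L,\quad \sigma_ix_i\ge0\mbox{ for all }i\quad\Longrightarrow\quad\sigma\in T(L).
\end{equation}

For $|R|\le n-m$, the \emph{deletion} $L\setminus R:=\{x_{R^c}:x\in L\}$ is generic of dimension $m$. For $|R|<m$, the \emph{contraction} $L/R:=\{x_{R^c}:x\in L,\ x_R=0\}$ is generic of dimension $m-|R|$. By (\ref{2.3}), some extension of each element of $T(L\setminus R)$ lies in $T(L)$, and every extension of an element of $T(L/R)$ lies in $T(L)$.

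Each generic $L$ belongs to a complete flag of generic subspaces. To descend, take a hyperplane of $L$ containing none of the lines $\{x\in L:x_B=0\}$ with $|B|=m-1$. To ascend, adjoin a vector outside the hyperplanes $L+\{x:x_B=0\}$ with $|B|=m+1$.

Now let $L=\{x\in\R^N:\sum x_iX_i=0\}$. Almost surely any $d$ of the $X_i$ are linearly independent, so $L$ is generic of dimension $m=N-d$. A set $I\subset[N]$ with $|I|<d$ spans a face if and only if some linear functional vanishes at $X_i$ for $i\in I$ and is positive at the other generators. By Motzkin's theorem of the alternative and (\ref{2.3}), this fails precisely when $I$ contains all negative coordinates of some $\tau\in T(L)$. Hence $\nu=\dist((1,\dots,1),T(L))$, the cone $D_N$ is $k$-neighborly if and only if $\nu>k$, and
\begin{equation}\label{2.4}
\binom Nk-f_k(D_N)\ge\binom{N-\nu}{k-\nu}\qquad\mbox{if }\nu\le k<d.
\end{equation}
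Multiplying the $X_i$ by independent uniform signs does not change their joint law. Therefore
\begin{equation}\label{2.5}
\nu\ \mbox{ has the law of }\ \dist(\sigma,T(L)),\quad\mbox{where $\sigma\sim\gamma$ is independent of $L$.}
\end{equation}

Finally, let $\phi_0$ be the law of $\pm(1,U,\dots,U^{d-1})$, with $U$ uniform on $[0,1]$ and an independent uniform sign. This measure is admissible. Order $N$ points of the moment curve by their parameters. A sign pattern is taken on them by a polynomial of degree less than $d$ exactly when it has fewer than $d$ sign changes. By the theorem of the alternative, the sign patterns of their linear dependences without zero coefficients are therefore those with at least $d$ sign changes. A uniform sign vector has $\xi_{N-1}$ sign changes, and one reversal adds at most two. So for $\phi_0$ we have $\nu\ge(d-\xi_{N-1})/2$, whence
\begin{equation}\label{2.6}
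\bE\nu\ge\frac{2d-N}4,\qquad\bP(\nu>k)\ge P_{d-2k,N}.
\end{equation}

\section{A sub-Gaussian measure on the orthants}\label{sec3}

For $0<\lambda\le1$, we say that a probability measure $\mu$ on $Q_n$ has property $(S_\lambda)$ if
$$\int e^{\lambda\langle h,\sigma\rangle}\,\mu(\D\sigma)\le2e^{|h|^2/2}\qquad\mbox{for all }h\in\R^n.$$

The next proof labels the cells of an arrangement by extreme vertices. This idea comes from the study of levels in arrangements by Clarkson \cite{Cla93} and Wagner \cite{Wag06}. Relation (\ref{3.2}) below is the Szab\'o--Welzl condition \cite{SW01}, in the antipodal form that occurs in \cite{BG17}.

\begin{proposition}\label{P1}
Let $n$ be even and let $L\subset\R^n$ be generic of dimension $m$. Suppose that $\frac14\le q\le\frac12$ and $qn\le m-2\sqrt n$, and put $\lambda=q/(1-q)$. Then some probability measure $\mu$ on $T(L)$ has property $(S_\lambda)$ and satisfies
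\begin{equation}\label{3.1}
\KL(\mu\|\gamma)\le n\big(\log2-\Hb(q)\big)+3\sqrt n\,\log(1/\lambda)+1.
\end{equation}
\end{proposition}

\begin{proof}
Choose a flag $\{0\}=L_0\subset L_1\subset\dots\subset L_n$ of generic subspaces with $L_m=L$. For even $j\ge2$, let $\omega_j$ be an alternating bilinear form on $L_j$ with kernel $L_{j-2}$.

Let $B\subset[n]$ have odd size, and put $j=|B|+1$. The vectors of $L_j$ that vanish on $B$ form a line, whose two unit vectors we call \emph{vertices}. Such a vertex $v$ has zero set exactly $B=:B(v)$, and $v\notin L_{j-2}$. There are $2^n$ vertices.

The form $\omega_j(v,\cdot)$ is nonzero and vanishes at $v$, so
$$\omega_j(v,x)=\sum_{i\in B}a_i(v)x_i\qquad(x\in L_j).$$
No $a_i(v)$ is zero. Otherwise we would have a nontrivial relation between at most $j-2$ coordinates on $L_{j-2}$. Define $s(v)\in Q_n$ by
$$s_i(v)=\sgn a_i(v)\quad(i\in B),\qquad s_i(v)=\sgn v_i\quad(i\notin B).$$
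Then $s(-v)=-s(v)$, and $s(v)\in T(L_j)$ by (\ref{2.3}). We claim that
\begin{equation}\label{3.2}
\mbox{if $v'\ne\pm v$, then $s_i(v)\ne s_i(v')$ for some $i\in B(v)\,\triangle\,B(v')$.}
\end{equation}
Suppose that the signs agree on the symmetric difference, and assume that $|B(v')|\le|B(v)|=j-1$. Then $v'\in L_j$, the set $B(v)\setminus B(v')$ is nonempty, and
$$\omega_j(v,v')=\sum_{i\in B(v)\setminus B(v')}a_i(v)v_i'>0.$$
If $|B(v')|<|B(v)|$, this contradicts $v'\in L_{j-2}$. If the sizes are equal, the same argument gives $\omega_j(v',v)>0$, which contradicts antisymmetry. This proves (\ref{3.2}).

For nonempty $A\subset[n]$, it follows that the map
\begin{equation}\label{3.3}
v\mapsto\big(s(v)_A,\ B(v)\setminus A\big)
\end{equation}
is injective. By counting, it is a bijection onto the set of all pairs consisting of a sign vector on $A$ and a subset of $A^c$. Replacing each $\omega_j$ by $-\omega_j$ shows that the same holds for the vector $s'(v)$ obtained from $s(v)$ by reversing the coordinates in $B(v)$.

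Put $w_i(v)=q$ for $i\in B(v)$ and $w_i(v)=1-q$ otherwise. Choose a random vertex with probabilities $W^{-1}\prod_iw_i(v)$, where $W=1-(1-2q)^n\ge3/4$. Let
$$z_i=qs_i/w_i,\qquad z_i'=qs_i'/w_i.$$
These variables lie in $[-1,1]$. For nonempty $A$, the bijection (\ref{3.3}) yields
$$\bE\prod_{i\in A}z_i=\frac{q^{|A|}}W\sum_v\ \prod_{i\in A}s_i(v)\prod_{i\notin A}w_i(v)=0.$$
Consequently,
$$\bE e^{\langle h,z\rangle}\le\bE\prod_i(\cosh h_i+z_i\sinh h_i)=\prod_i\cosh h_i\le e^{|h|^2/2},$$
and likewise for $z'$. On $B(v)$ we have $z_i=s_i=-z_i'$, and elsewhere $z_i=z_i'=\lambda s_i$. Thus
$$\lambda s=\frac{1+\lambda}2\,z+\frac{1-\lambda}2\,z',$$
and convexity gives $\bE e^{\lambda\langle h,s\rangle}\le e^{|h|^2/2}$.

The law of $|B(v)|$ is at most $8/3$ times the binomial law with parameters $n$ and $q$. By Chebyshev's inequality, the event $|B(v)|<m$ has probability at least $1/2$. Let $\mu$ be the law of $s(v)$ conditioned on this event. It is supported by $T(L)$ and has property $(S_\lambda)$. Since $s$ is injective, the density of $\mu$ with respect to $\gamma$ at $s(v)$ is at most
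$$\tfrac83\,2^n\prod_iw_i(v)=\tfrac83\exp\Big(n\big(\log2-\Hb(q)\big)+\big(qn-|B(v)|\big)\log(1/\lambda)\Big).$$
The conditional mean of $\big|qn-|B(v)|\big|$ is at most $\frac83\sqrt n$, and (\ref{3.1}) follows.
\end{proof}

\section{Entropy and distance}\label{sec4}

Throughout this section, $\tau$ is a random point of $Q_N$ whose law $\mu$ has property $(S_\lambda)$, and $K:=\KL(\mu\|\gamma)$. Let $A_u\subset[N]$ contain each index independently with probability $u$, independently of $\tau$. Define
$$J(u):=\frac12\sum_{i=1}^N\bE\Big(\bE\big[\tau_i\mid A_u,\ \tau_{A_u\setminus\{i\}}\big]\Big)^2.$$
This function is nondecreasing. The first estimate shows that little can be predicted from a small random set of coordinates. A related doubling of the rate of entropy decay was obtained in \cite{FIL16}, for centered measures in Gauss space that satisfy a Poincar\'e inequality.

\begin{proposition}\label{P2}
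For $0<u_0\le1/2$,
$$\lambda^2J(u_0)\le4u_0K+2,\qquad\lambda^2\int_{u_0}^1\frac{J(u)}u\,\D u\le2K+\frac2{u_0}.$$
\end{proposition}

\begin{proof}
Let $k_A$ be the relative entropy of $\tau_A$ with respect to the uniform measure, and put $K(u)=\bE k_{A_u}$. Then $K(0)=0$ and $K(1)=K$. Differentiation and the chain rule give
$$K'(u)=\sum_i\bE\psi\Big(\bE\big[\tau_i\mid A_u,\ \tau_{A_u\setminus\{i\}}\big]\Big),\qquad\psi(y):=\log2-\Hb\Big(\frac{1+y}2\Big).$$
Since $\psi$ is convex and $\psi(y)\ge y^2/2$, the function $K(\cdot)$ is convex and $K'\ge J$.

For disjoint sets $A,A'$, the number $k_{A\cup A'}-k_A-k_{A'}$ is the mutual information of $\tau_A$ and $\tau_{A'}$. This is the expected relative entropy of the conditional law of $\tau_{A'}$, given $\tau_A$, with respect to its unconditional law. Let $y=\bE[\tau_{A'}\mid\tau_A]$. Apply (\ref{2.2}) to the function $\lambda^2\langle y,\cdot\rangle$, and use $(S_\lambda)$ with $h=\lambda y$. We get
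$$k_{A\cup A'}-k_A-k_{A'}\ge\frac{\lambda^2}2\,\bE|y|^2-\log2.$$
Now assign each index independently to $A$, to $A'$ or to neither, with probabilities $a$, $b$ and $1-a-b$. Averaging gives
\begin{equation}\label{4.1}
K(a+b)\ge K(a)+K(b)+\lambda^2bJ(a)-1\qquad(a,b\ge0,\ a+b\le1).
\end{equation}
By convexity, $K(\frac12+u_0)-K(\frac12)\le2u_0K$. The choice $a=u_0$, $b=1/2$ therefore proves the first assertion.

Let $I(x)=\int_0^xK(u)\,\D u$. Integrating (\ref{4.1}) with $b=x-a$ over $a\in[0,x]$, we obtain
\begin{equation}\label{4.2}
xK(x)-2I(x)\ge\lambda^2\int_0^x(x-a)J(a)\,\D a-x.
\end{equation}
The left side equals $x^3(I(x)/x^2)'$. Divide by $x^3$ and integrate over $[u_0,1]$. Since $I,J\ge0$ and $\int_a^1(x-a)x^{-3}\,\D x=(1-a)^2/(2a)$, this yields
$$2I(1)\ge\lambda^2\int_{u_0}^1\frac{(1-a)^2}aJ(a)\,\D a-\frac2{u_0}+2.$$
Adding (\ref{4.2}) for $x=1$, we arrive at
$$K\ge\lambda^2\int_{u_0}^1\frac{1-a}aJ(a)\,\D a-\frac2{u_0}.$$
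Together with $\int_0^1J(a)\,\D a\le K$, this proves the second assertion.
\end{proof}

For a $1$-Lipschitz function $g:Q_N\to\R$ and $R\subset[N]$, put
$$g_R(\sigma):=\max\{g(\sigma'):\sigma'_{R^c}=\sigma_{R^c}\},\qquad\bar g_t(\sigma):=\bE g_{R_t}(\sigma).$$
Here $R_t$ contains each index independently with probability $1-e^{-t}$. All these functions are $1$-Lipschitz, and
\begin{equation}\label{4.3}
g_{R\cup\{i\}}(\sigma)=\max\{g_R(\sigma),g_R(\sigma^i)\}.
\end{equation}
The next proof combines the heat flow of Otto and Villani \cite{OV00} with a Hamilton--Jacobi inequality for $\bar g_t$, in the spirit of \cite{BGL01}. The comparison (\ref{4.4}) of noise with erasures is known, see \cite{PW19} and the entropic version in \cite{Sam16}. We include its short proof.

\begin{proposition}\label{P3}
For $0<S\le1$,
$$\int g\,\D\gamma\le\int\bar g_S\,\D\mu+\frac{K+\sqrt K+2}{8\lambda^2S}+\frac{2\sqrt N}\lambda.$$
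\end{proposition}

\begin{proof}
For $0\le r\le1$, let $\tau^{(r)}$ arise from $\tau$ by multiplying the coordinates by independent signs of mean $r$. Let $y_i$ be the conditional mean of $\tau_i$ given all $\tau^{(r)}_j$ with $j\ne i$. We first show that
\begin{equation}\label{4.4}
\sum_i\bE y_i^2\le2J(r^2).
\end{equation}
Fix $i$. One index $j$ at a time, replace the observation $\tau_j^{(r)}$ by one that reveals $\tau_j$ with probability $r^2$ and reveals nothing otherwise. Condition on the remaining observations, and let $a$ be the conditional mean of $\tau_j$ and $b$ its conditional covariance with $\tau_i$. Regression on a two-valued variable is linear. Hence the old observation increases the mean square of the conditional mean of $\tau_i$ by $r^2b^2/(1-r^2a^2)$, and the new one increases it by $r^2b^2/(1-a^2)$. (Both increases are zero if $a^2=1$.) So no replacement decreases this mean square, and (\ref{4.4}) follows.

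For a function $F$ on $Q_N$, let $\partial_iF(\sigma)=\sigma_i(F(\sigma)-F(\sigma^i))/2$, which does not depend on $\sigma_i$. The multilinear expansion of $F$ shows that
$$\frac{\D}{\D r}\bE F(\tau^{(r)})=\sum_i\bE\big[y_i\,\partial_iF(\tau^{(r)})\big].$$
By (\ref{4.3}) and Jensen's inequality,
\begin{align*}
\frac{\D}{\D t}\bar g_t(\sigma)&=\sum_i\bE\big(g_{R_t}(\sigma^i)-g_{R_t}(\sigma)\big)_+\\
&\ge\sum_i\big(\bar g_t(\sigma^i)-\bar g_t(\sigma)\big)_+=\sum_i\big(|\partial_i\bar g_t(\sigma)|-\sigma_i\partial_i\bar g_t(\sigma)\big).
\end{align*}
Put $u_0=1/(2+\sqrt K)$ and $t=t(r)=S(r^2-u_0)_+$, and define $\Psi(r)=\bE\bar g_{t(r)}(\tau^{(r)})$. Then $\Psi(0)=\int g\,\D\gamma$ and $\Psi(1)\le\int\bar g_S\,\D\mu$. The conditional mean of $\tau_i^{(r)}$ given the other coordinates of $\tau^{(r)}$ is $ry_i$. Since $|\partial_i\bar g_t|\le1/2$ and $0\le rt'\le2$, we obtain, for $r^2\ne u_0$,
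$$\Psi'(r)\ge\sum_i\bE\big[(1-rt')\,y_i\,\partial_i\bar g_t+t'\,|\partial_i\bar g_t|\big]\ge-\frac12\sum_i\bE(|y_i|-t')_+.$$

For $r^2<u_0$, the Cauchy--Schwarz inequality and (\ref{4.4}) give $\Psi'(r)\ge-\sqrt{NJ(u_0)/2}$. For $r^2>u_0$, we use $t'=2Sr$ and $(|y|-t')_+\le y^2/(4t')$ to get $\Psi'(r)\ge-J(r^2)/(8Sr)$. Thus
$$\Psi(0)-\Psi(1)\le\sqrt{Nu_0J(u_0)/2}+\frac1{16S}\int_{u_0}^1\frac{J(u)}u\,\D u.$$
The assertion now follows from Proposition \ref{P2}, because $2u_0^2K+u_0\le4$.
\end{proof}

\section{The smallest missing face}\label{sec5}

For a generic subspace $L$, write $e(L):=\int\dist(\sigma,T(L))\,\gamma(\D\sigma)$.

\begin{theorem}\label{T1}
There is an absolute constant $c_1$ such that every generic subspace $L\subset\R^N$ of dimension $m$, with $1\le m\le N/2$, satisfies
\begin{equation}\label{5.1}
e(L)\le\frac{N-2m}4+c_1\left(\sqrt N+\frac{(N-2m)^2}N\right).
\end{equation}
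Consequently, $(\ref{1.3})$ holds whenever $d<N\le2d$.
\end{theorem}

\begin{proof}
The second statement follows from the first, by (\ref{2.5}) and (\ref{2.6}).

Put $S=(N-2m)/N$, and let $c_0\le1/8$ be a sufficiently small positive absolute constant. Since $e(L)\le N$, inequality (\ref{5.1}) is trivial if $S>c_0$ or if $N$ is bounded. If $N-2m<\sqrt N$, we pass to a generic subspace of $L$ whose dimension $m'$ satisfies $\sqrt N\le N-2m'<\sqrt N+2$. This can only increase $e(L)$, and the bound for the subspace is $O(\sqrt N)$. We may therefore assume that
$$N^{-1/2}\le S\le c_0.$$
All implied constants below are absolute.

Let $\ell$ be the least integer with $\ell\ge SN+\sqrt N$ for which $n:=N-\ell$ is even. Put
$$q=\frac{m-\ell-2\sqrt n}n,\qquad\lambda=\frac q{1-q}.$$
Then
\begin{equation}\label{5.2}
1-2q=\frac{SN+\ell+4\sqrt n}n=2S+O(S^2+N^{-1/2}).
\end{equation}
In particular, $\frac14\le q\le\frac12$, $\ell<m$ and $\lambda^{-2}=1+O(S)$.

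Let $P$ be the law of the random set $R_S$. Chebyshev's inequality gives $P(|R|\le\ell)\ge3/4$. For each $R$ with $|R|\le\ell$, fix a set $R^*\supset R$ of size $\ell$. We define a random pair $(R,\tau)$ as follows. Draw $R$ from $P$ conditioned on $|R|\le\ell$. Given $R$, take $\tau$ uniform on the coordinates in $R^*$. Independently, on the other coordinates, give it the law provided by Proposition \ref{P1} for $L/R^*$ and $q$.

Let $M$ be the law of $(R,\tau)$ and $\mu$ the law of $\tau$. Each conditional law of $\tau$ has property $(S_\lambda)$, and hence so has $\mu$. For $g=\dist(\cdot,T(L))$ we have $g_R(\tau)=0$ almost surely, since every sign vector that agrees with $\tau$ outside $R^*$ lies in $T(L)$. From (\ref{3.1}), (\ref{5.2}) and $\log2-\Hb(q)=\frac12(1-2q)^2+O((1-2q)^4)$ we get
\begin{equation}\label{5.3}
K^*:=\KL(M\|P\otimes\gamma)\le2S^2N+O(S^3N+S\sqrt N).
\end{equation}
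With $K=\KL(\mu\|\gamma)$, the chain rule gives $\KL(M\|P\otimes\mu)=K^*-K$. In particular, $K\le K^*$.

It remains to pass from $g_R(\tau)$ to $\bar g_S(\tau)$. Fix $\sigma$. By (\ref{4.3}), adding one index to $R$ changes $g_R(\sigma)$ by at most one. Under $P$, the martingale that reveals the indices one by one therefore has increments bounded by $1$, with conditional variances at most $S$. Since $e^x\le1+x+x^2$ for $x\le1$,
$$\int e^{\kappa(\bar g_S(\sigma)-g_R(\sigma))}\,P(\D R)\le e^{\kappa^2SN}\qquad(0\le\kappa\le1).$$
Take $\kappa=8S$ and apply (\ref{2.2}) to $M$ and $P\otimes\mu$. As $g_R(\tau)=0$, this gives
$$\int\bar g_S\,\D\mu\le\frac{K^*-K}{8S}+8S^2N.$$
Inserting this in Proposition \ref{P3} and using (\ref{5.3}), we conclude that
$$e(L)\le\frac{K^*+\sqrt{K^*}+2}{8\lambda^2S}+\frac{2\sqrt N}\lambda+8S^2N\le\frac{SN}4+O(S^2N+\sqrt N),$$
which is (\ref{5.1}).
\end{proof}

We remark that (\ref{5.1}) is deterministic. It bounds the mean number of errors of the best homogeneous linear classifier, for any $N\ge2m$ vectors in general position in $\R^m$ with independent uniform labels.

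\section{The difference in probability}\label{sec6}

We now turn to the counterpart of (\ref{1.2}) for the random difference $\binom Nk-f_k(Z_N)$.

\begin{theorem}\label{T2}
For each $\delta\in(1/2,1)$ there is a number $\rho_U(\delta)$ with
$$\rho_U(\delta)\le\tfrac14\rho_W(\delta)+c_1\rho_W(\delta)^2\qquad\mbox{and}\qquad\rho_U(\delta)<\tfrac12\rho_W(\delta)$$
such that the following holds under $(\ref{1.1})$, for $Z_N=D_N$ and for $Z_N=C_N$.

\noindent{\rm (a)} If $\rho>\rho_U(\delta)$, there is $c=c(\delta,\rho)>0$ such that, for all large $d$ and all admissible $\phi$,
$$\bP\left(\binom Nk-f_k(Z_N)\ge e^{cd}\right)\ge1-e^{-cd}.$$

\noindent{\rm (b)} If $\rho<\frac14\rho_W(\delta)$ and $\phi=\phi_0$, then $\bP\big(f_k(Z_N)=\binom Nk\big)\to1$.
\end{theorem}

\begin{proof}
Since $P_{d,N}\to1$, it suffices to consider $D_N$.

(a) Let $m=N-d$. We have $(N-2m)/d\to\rho_W(\delta)$. Theorem \ref{T1} therefore gives, uniformly over generic $L$ of dimension $m$,
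\begin{equation}\label{6.1}
e(L)/d\le\tfrac14\rho_W(\delta)+c_1\rho_W(\delta)^2+o(1).
\end{equation}

For a second bound, let $R\subset[N]$ with $|R|\le N-m$. Choose a point of $T(L\setminus R)$ nearest to $\sigma_{R^c}$, and extend it to a point of $T(L)$ without looking at $\sigma_R$. On average, half of the coordinates in $R$ disagree with $\sigma$. Hence
\begin{equation}\label{6.2}
e(L)\le e(L\setminus R)+|R|/2.
\end{equation}
(Taking $|R|$ slightly larger than $N-2m$, so that $T(L\setminus R)$ fills almost the whole cube, gives the elementary bound $\frac12\rho_W(\delta)$ mentioned in the introduction.) Fix $\eta>0$ with $c_1\eta\le1/4$ and $(2+\eta)(1-\delta)<1$, and choose $R$ with $N-|R|=\lfloor(2+\eta)m\rfloor$. Then (\ref{6.2}) and Theorem \ref{T1} yield
$$e(L)\le\frac{N-2m}2-\frac{\eta m}4+\frac{c_1\eta^2m}2+O(\sqrt N),$$
and thus
\begin{equation}\label{6.3}
e(L)/d\le\tfrac12\rho_W(\delta)-\frac{\eta(1-\delta)}{8\delta}+o(1).
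\end{equation}

Let $\rho_U(\delta)$ be the smaller of the limits on the right of (\ref{6.1}) and (\ref{6.3}), and choose $\rho'$ with $\rho_U(\delta)<\rho'<\rho$. By (\ref{2.1}) and (\ref{2.5}), we have $\nu\le\rho'd$ outside an event of exponentially small probability, uniformly in $\phi$. In that case (\ref{2.4}) gives at least $2^{\min\{k-\nu,\,N-k\}}$ missing $k$-faces. Both numbers in the exponent are bounded below by a positive multiple of $d$.

(b) Here $(d-2k)/N\to\delta(1-2\rho)>1/2$. So $P_{d-2k,N}\to1$, and (\ref{2.6}) applies.
\end{proof}

For completeness, we show that $\rho_S(\delta)$ cannot replace $\rho_U(\delta)$ for any distribution. The argument is a variant of the classical counting bound for perceptrons with errors (see \cite{VP92}), restricted to local minima as in \cite{Cla93}. Let $\rho_L(\delta)$ be the solution in $(0,1/2)$ of
$$\Hb(\delta)+\delta\Hb(\rho)=\log2.$$
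It exists because $2(1-\delta)\log2\le\Hb(\delta)<\log2$.

\begin{proposition}\label{P4}
We have $\rho_S(\delta)<\rho_L(\delta)$. If $(\ref{1.1})$ holds with $\rho<\rho_L(\delta)$, then $\bP\big(f_k(Z_N)=\binom Nk\big)\to1$, uniformly over admissible $\phi$.
\end{proposition}

\begin{proof}
The first assertion follows from $G(\delta,0)<0<\delta\rho_L(\delta)\log2=G(\delta,\rho_L(\delta))$.

For $\tau\in T(L)$, fix an extreme ray of the cone $\{x\in L:\tau_ix_i\ge0\mbox{ for all }i\}$. It has $m-1$ zero coordinates, and by (\ref{2.3}) reversing any of them keeps $\tau$ in $T(L)$. So if $\tau$ is a point of $T(L)$ nearest to $\sigma$, then $\sigma$ agrees with $\tau$ on these coordinates. There are $d+1$ other coordinates, and hence
$$\bP(\nu\le k)\le P_{m,N}\sum_{j=0}^k\binom{d+1}j\le e^{N(\Hb(\delta)+\delta\Hb(\rho)-\log2)+o(N)}\to0.\qedhere$$
\end{proof}

Since $\rho_L(\delta)\to1/2$ as $\delta\to1$, the number $\rho_U(\delta)$ in Theorem \ref{T2} cannot be taken equal to $\frac14\rho_W(\delta)$ for all $\delta$. We do not know whether this is possible on some interval $(1/2,\delta_0)$.

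\section{The critical case}\label{sec7}

For $k=o(N^{3/4})$, the error in Theorem \ref{T1} can be made smaller than the width of the transition. We apply that theorem to small minors of $L$, using the deletion and contraction recursion familiar from \cite{Rou91,HKM23}.

\begin{theorem}\label{T3}
There is an absolute constant $c_2$ such that, for $1\le k<d<N$,
\begin{equation}\label{7.1}
0\le\sup_\phi\bP\left(f_k(D_N)=\binom Nk\right)-P_{d-2k,N}\le c_2\,\frac{k^{2/3}}{\sqrt N}.
\end{equation}
In particular, $(\ref{1.5})$ holds if $k=o(N^{3/4})$ and $N-2d+4k=c\sqrt d+o(\sqrt d)$ with $c\in\R$.
\end{theorem}

\begin{proof}
The lower bound is (\ref{2.6}). For the upper bound, fix $k$. For $1\le j<n$, let $\beta(n,j)$ be the supremum of $\gamma(\dist(\cdot,T(L))>k)$ over generic $j$-dimensional subspaces $L\subset\R^n$. Put $\beta(n,j)=1$ for $j\le0$ and $\beta(n,j)=0$ for $j\ge n$. By (\ref{2.5}), we have to bound $\beta(N,m)$, where $m=N-d$.

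If a point of $Q_{n-1}$ is within distance $k$ of $T(L\setminus\{n\})$, then at least one of its two extensions is within distance $k$ of $T(L)$. If it is within distance $k$ of $T(L/\{n\})$, then both are. Thus
$$\beta(n,j)\le\tfrac12\beta(n-1,j)+\tfrac12\beta(n-1,j-1)\qquad(n\ge2),$$
and this holds also in the boundary cases.

Now let $n=\lceil4k^{4/3}\rceil$. We may assume that $n\le N/2$, since otherwise (\ref{7.1}) is trivial for large $c_2$. Iteration gives
\begin{equation}\label{7.2}
\beta(N,m)\le\bE\beta(n,m-\xi_{N-n}).
\end{equation}
We claim that
\begin{equation}\label{7.3}
\sum_{j:\ n-2j<4k}\beta(n,j)=O(\sqrt n).
\end{equation}
For $j>n/2$ we have $\beta(n,j)\le1-P_{j,n}=\bP(\xi_{n-1}\ge j)$, and these terms sum to $O(\sqrt n)$. If $0\le n-2j<4k$, then $1\le j\le n/2$. Since $k^2/n\le\sqrt n$, Theorem \ref{T1} and (\ref{2.1}) give
$$\beta(n,j)\le\exp\left(-\frac2n\Big(k-\frac{n-2j}4-17c_1\sqrt n\Big)_+^2\right).$$
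These terms also sum to $O(\sqrt n)$, which proves (\ref{7.3}).

Every atom of $\xi_{N-n}$ has mass $O(N^{-1/2})$. From (\ref{7.2}) and (\ref{7.3}) we therefore get
$$\beta(N,m)\le\bP(\xi_{N-n}+n/2\ge m+2k)+O(\sqrt{n/N}).$$
Replace $n/2$ by an independent copy of $\xi_{n-1}$. Since $\bE|\xi_{n-1}-n/2|=O(\sqrt n)$, this changes the probability by $O(\sqrt{n/N})$. The new probability is $\bP(\xi_{N-1}\ge m+2k)=P_{d-2k,N}$, and (\ref{7.1}) follows.

Under the last assumptions of the theorem we have $N/d\to2$. The central limit theorem then gives $P_{d-2k,N}\to\Phi(-c/\sqrt2)$.
\end{proof}

For the Cover--Efron cone, the probability of $k$-neighborliness is that of $D_N$ divided by $P_{d,N}$. Hence, if $N-2d=c\sqrt d+o(\sqrt d)$ and $1\le k=b\sqrt d+o(\sqrt d)$, then
$$\lim_{d\to\infty}\ \sup_\phi\ \bP\left(f_k(C_N)=\binom Nk\right)=\frac{\Phi\big(-(c+4b)/\sqrt2\big)}{\Phi\big(-c/\sqrt2\big)}.$$
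The limit of $\bE f_k(C_N)/\binom Nk$ found in \cite{GKT20,HS21} is the same expression with $b$ in place of $4b$.

\end{document}
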